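\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb,algpseudocode}

\newtheorem{Theorem}{{\bf Theorem}}[section]
\newtheorem{Algorithm}[Theorem]{{\bf Algorithm}}
\newtheorem{Lemma}[Theorem]{{\bf Lemma}}
\numberwithin{equation}{section}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Convergence of the tensor trace maximization algorithm]{Convergence of the tensor trace maximization algorithm: a short proof in the nondegenerate case and a counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Begovi\'c Kova\v{c} and Perkovi\'c proposed a Jacobi-type algorithm that maximizes the trace of a tensor, and stated that all its accumulation points are stationary. We show that this is false in full generality. For a $4\times4\times4$ tensor with seven nonzero entries, with a particular cyclic ordering and starting point, no accumulation point is stationary. We give a short proof of a corrected statement: an accumulation point is stationary unless two diagonal entries of its core tensor add up to zero and one partial gradient vanishes there. If the iterates converge, their limit is always stationary. The exception disappears when the pivot condition is changed to use the largest partial gradient, and the argument for this also covers the original algorithm for symmetric tensors.
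\end{abstract}

\maketitle

\section{Introduction}

Approximate diagonalization of tensors by orthogonal transformations is a standard tool in blind source separation, and it is commonly computed by Jacobi-type methods~\cite{Be21,LUC18,MMVL08,ULC20}. One way to measure the size of the diagonal is the trace~\cite{MMVL08}. For a tensor $\calA\in\R^{n\times n\times\cdots\times n}$ of order $d\geq3$, this leads to the maximization of
\begin{equation}\label{problem}
f(U_1,\ldots,U_d)=\tr(\calA\times_1U_1^T\times_2U_2^T\cdots\times_dU_d^T)
\end{equation}
over the orthogonal matrices $U_1,\ldots,U_d$.

Begovi\'c Kova\v{c} and Perkovi\'c~\cite{BP} solve~\eqref{problem} by plane rotations, applied in one mode at a time. Pivot pairs are visited cyclically, and a rotation is performed only if the derivative in its direction is large enough compared to the partial gradient in that mode. Their main result,~\cite[Theorem~5.3]{BP}, says that for any cyclic ordering all accumulation points of the iterates are stationary points of $f$. (We refer to the arXiv version of~\cite{BP} throughout.)

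Our aim is a simpler proof of that result. It cannot be proved at full strength, because it is false as stated. We prove the following instead.
\begin{itemize}
\item For the unchanged algorithm, an accumulation point is stationary unless it is \emph{degenerate}, which means that two diagonal entries of its core tensor add up to zero and, in addition, one partial gradient vanishes. If the iterates converge, the limit is stationary in any case (Theorem~\ref{thm:main}).
\item The exception cannot be removed. There are a $4\times4\times4$ tensor, a cyclic ordering and a starting point such that the gradient stays bounded away from zero, for every admissible value of the parameter in the pivot condition (Theorem~\ref{thm:example}).
\item If the pivot condition is changed so that it refers to the largest of the $d$ partial gradients, then all accumulation points are stationary. The same few lines prove the result for symmetric tensors,~\cite[Theorem~5.6]{BP}, with no additional assumption (Theorem~\ref{thm:full}).
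\end{itemize}
The proof of Theorem~\ref{thm:main} rests on the exact value $r(1-\cos\phi)$ of the increase of the trace in one rotation. This formula replaces the Taylor expansions and the $\epsilon$--$\delta$ lemma of~\cite{BP}. It also controls the rotation angle, which is not estimated in~\cite{BP}.

Several ingredients come from earlier work. The pivot condition is due to Ishteva, Absil and Van Dooren~\cite{IAV13}, whose argument is followed in~\cite{Be21,BP}. Li, Usevich and Comon~\cite[Theorem~3.3]{LUC18} observed that it works for any smooth function of one orthogonal matrix, which includes the symmetric case. Our proof of Theorem~\ref{thm:full} is the standard sufficient ascent argument, see~\cite{BAC19} and~\cite[Proposition~5.5]{ULC20}, and gradient-based Jacobi methods with several matrix variables appear in~\cite{SLN23}. We claim no new idea there. In Theorem~\ref{thm:main} we carry a convergent subsequence through one whole cycle, as is done in the classical theory of coordinate descent with unique one-dimensional minimizers~\cite[Section~2.7]{Ber99}. Powell~\cite{Pow73} showed that, in general, coordinate descent can cycle with the gradient bounded away from zero. Our example produces this behaviour for the function~\eqref{problem}, in spite of the pivot condition. We are not aware of an earlier counterexample to~\cite[Theorem~5.3]{BP}.

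Section~\ref{sec:notation} fixes the notation. Sections~\ref{sec:algorithm} and~\ref{sec:sym} recall the general and the symmetric algorithm. Section~\ref{sec:cvg} contains the convergence proofs, and Section~\ref{sec:example} contains the counterexample.

\section{Preliminaries and notation}\label{sec:notation}

Tensors are written in calligraphic letters. The product $\calA\times_lB$ is obtained by multiplying every mode-$l$ fiber of $\calA$ by the matrix $B$. The Frobenius norm $\|\calA\|$ does not change if $B$ is orthogonal. The \emph{trace} is $\tr(\calA)=\sum_{i=1}^n\calA_{i\ldots i}$. For matrices, $\|\cdot\|_2$ is the spectral norm. Everything below also holds if it is read as the Frobenius norm $\|\cdot\|_F$.

Let $O_n$, $n\geq2$, be the orthogonal group. A \emph{point} is a $d$-tuple $X=(U_1,\ldots,U_d)\in O_n^d$, and its \emph{core tensor} is
$$\calS=\calA\times_1U_1^T\times_2U_2^T\cdots\times_dU_d^T.$$
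For $i<j$, the plane rotation $R(i,j,\phi)$ is the identity matrix with the $i$th column replaced by $e_i\cos\phi+e_j\sin\phi$ and the $j$th column replaced by $e_j\cos\phi-e_i\sin\phi$. Its derivative at $\phi=0$ is $\dot R(i,j,0)=e_je_i^T-e_ie_j^T$.

Gradients are taken on the manifold $O_n^d$. Hence, $\nabla_{U_l}f(X)=U_l\Lambda_l(X)$ with a skew-symmetric matrix $\Lambda_l(X)$. We use three continuous functions of $X$,
\begin{align}
\alpha_{ij}(X)&=\calS_{i\ldots i}+\calS_{j\ldots j},\nonumber\\
\beta^l_{ij}(X)&=\langle\nabla_{U_l}f(X),U_l\dot R(i,j,0)\rangle=2\Lambda_l(X)_{ji},\label{abc}\\
\gamma_l(X)&=\|\nabla_{U_l}f(X)\|_2=\|\Lambda_l(X)\|_2.\nonumber
\end{align}
The point $X$ is \emph{stationary} if $\gamma_l(X)=0$ for all $l$. It is \emph{degenerate} if $\alpha_{ij}(X)=0$ for some $i<j$ and $\gamma_l(X)=0$ for some $l$. For example, a point whose core tensor has a positive diagonal is not degenerate.

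\section{The trace maximization algorithm}\label{sec:algorithm}

Replacing $U_l$ by $U_lR(i,j,\phi)$ affects only two diagonal entries of $\calS$. They become
$$\calS_{i\ldots i}\cos\phi+\calS_{i\ldots j\ldots i}\sin\phi\qquad\text{and}\qquad\calS_{j\ldots j}\cos\phi-\calS_{j\ldots i\ldots j}\sin\phi,$$
where the single different index is in position $l$. Since $\beta^l_{ij}$ is the derivative of their sum at $\phi=0$, we have
\begin{equation}\label{beta}
\beta^l_{ij}(X)=\calS_{i\ldots j\ldots i}-\calS_{j\ldots i\ldots j},
\end{equation}
and the value of $f$ changes by
\begin{equation}\label{change}
\alpha_{ij}(X)(\cos\phi-1)+\beta^l_{ij}(X)\sin\phi.
\end{equation}
The algorithm takes the angle that maximizes~\eqref{change}. In~\cite{BP} it is computed as the better of the two solutions of $\tan\phi=\beta^l_{ij}/\alpha_{ij}$. If $\alpha_{ij}=\beta^l_{ij}=0$, we allow any angle. The rotation is performed only if the \emph{pivot condition}
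\begin{equation}\label{condition}
|\beta^l_{ij}(X)|\geq\eta\,\gamma_l(X)
\end{equation}
holds, where $0<\eta\leq\frac2n$ is fixed. In this notation,~\cite[Algorithm~3.1]{BP} reads as follows.

\begin{Algorithm}\label{agm}
\emph{Trace maximization}
\vspace{0.5ex}\hrule
\begin{algorithmic}
\State \textbf{Input:} $\calA$, a starting point $X\in O_n^d$, an ordering of all pairs $i<j$
\For{$k=0,1,2,\ldots$}
\State Take the next pair $(i,j)$, repeating the ordering cyclically.
\For{$l=1,\ldots,d$}
\If{\eqref{condition} holds at the current point $X$}
\State $U_l\leftarrow U_lR(i,j,\phi)$, where $\phi$ maximizes~\eqref{change}
\EndIf
\EndFor
\EndFor
\end{algorithmic}
\hrule
\end{Algorithm}

One pass through the inner loop is a \emph{microiteration}. It is either \emph{performed} or \emph{skipped}. We denote by $X_t$, $t\geq0$, the point after $t$ microiterations, so the iterates of the algorithm are $X_{kd}$, $k\geq0$. Any $N=dn(n-1)/2$ consecutive microiterations contain every combination of a mode and a pair.

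\section{The algorithm for symmetric tensors}\label{sec:sym}

For a symmetric tensor $\calA$, \cite[Algorithm~4.1]{BP} maximizes $f_s(U)=f(U,\ldots,U)$ over $U\in O_n$. Here $\nabla f_s(U)=U\Lambda(U)$ with $\Lambda(U)$ skew-symmetric. The pairs are again visited cyclically. For the current pair $(i,j)$, set
$$h(\phi)=f_s(UR(i,j,\phi)),\qquad\text{so that}\quad h'(0)=2\Lambda(U)_{ji}.$$
If
\begin{equation}\label{symcondition}
|h'(0)|\geq\eta\|\nabla f_s(U)\|_2,
\end{equation}
then $U$ is replaced by $UR(i,j,\phi)$, where $\phi$ maximizes $h$. Otherwise, the step is skipped. We call this the \emph{symmetric algorithm}.

\section{Convergence proofs}\label{sec:cvg}

In this section the tensor, the starting point, the cyclic ordering and $\eta\in(0,\frac2n]$ are arbitrary.

\subsection{Convergence of Algorithm~\ref{agm}}

The first lemma is the observation from~\cite[Lemma~5.2]{IAV13} and~\cite[Lemma~3.1]{LUC18}. We need it with a strict inequality.

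\begin{Lemma}\label{lm:pivot}
If $\Lambda\in\R^{n\times n}$ is skew-symmetric and nonzero, then $2|\Lambda_{ji}|>\eta\|\Lambda\|_2$ for some $i<j$.
\end{Lemma}

\begin{proof}
An entry $\Lambda_{ji}$ of the largest modulus satisfies
$$\|\Lambda\|_2\leq\|\Lambda\|_F\leq\sqrt{n(n-1)}\,|\Lambda_{ji}|<n|\Lambda_{ji}|,$$
and $\eta n\leq2$.
\end{proof}

The increments $\Delta_t=f(X_{t+1})-f(X_t)$ are nonnegative and $f$ is bounded. Therefore,
\begin{equation}\label{delta}
\Delta_t\to0.
\end{equation}
The second lemma shows that $\Delta_t$ controls both the derivative and the angle.

\begin{Lemma}\label{lm:step}
Let the microiteration starting at $X_t$ be performed, with the mode $l$, the pair $(i,j)$ and the angle $\phi_t$. Then
$$\beta^l_{ij}(X_t)^2\leq4\|\calA\|\,\Delta_t\qquad\text{and}\qquad|\alpha_{ij}(X_t)|\,(1-\cos\phi_t)\leq\Delta_t.$$
\end{Lemma}

\begin{proof}
Write $\alpha=\alpha_{ij}(X_t)$, $\beta=\beta^l_{ij}(X_t)$ and $r=\sqrt{\alpha^2+\beta^2}$. As $\phi_t$ maximizes~\eqref{change}, we have $(\alpha,\beta)=r(\cos\phi_t,\sin\phi_t)$ and
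$$\Delta_t=r-\alpha=r(1-\cos\phi_t)\geq|\alpha|(1-\cos\phi_t).$$
The number $r$ is the sum of two entries of the new core tensor, so $r\leq2\|\calA\|$. Thus, $\beta^2=(r+\alpha)(r-\alpha)\leq4\|\calA\|\Delta_t$.
\end{proof}

\begin{Theorem}\label{thm:main}
Let $\overline X$ be an accumulation point of the iterates of Algorithm~\ref{agm}. If $\overline X$ is not degenerate, or if the iterates converge, then $\overline X$ is a stationary point of $f$.
\end{Theorem}

\begin{proof}
We first show that, for any infinite set $T$ of indices,
\begin{equation}\label{shift}
X_t\to\overline X\ \ (t\in T)\qquad\text{implies}\qquad X_{t+1}\to\overline X\ \ (t\in T).
\end{equation}
If the iterates converge, this is clear, because each matrix in $X_t$ is taken from one of the two neighbouring iterates. Suppose that $\overline X$ is not degenerate. Skipped microiterations do not move the point. After splitting $T$ into finitely many sets, we may therefore assume that the microiterations starting at $X_t$, $t\in T$, are all performed, with the same $l$ and $(i,j)$. Lemma~\ref{lm:step} and~\eqref{delta} give $\beta^l_{ij}(\overline X)=0$, and then~\eqref{condition} gives $\gamma_l(\overline X)=0$. Since $\overline X$ is not degenerate, $\alpha_{ij}(\overline X)\neq0$. Now the second inequality of Lemma~\ref{lm:step} gives $\cos\phi_t\to1$, which proves~\eqref{shift}.

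Take a subsequence converging to $\overline X$ and apply~\eqref{shift} $N$ times. It follows that every combination of a mode and a pair is tried at the points of some subsequence of $(X_t)$ converging to $\overline X$.

Assume that $\gamma_l(\overline X)>0$ for some $l$. By Lemma~\ref{lm:pivot}, there is a pair with
$$|\beta^l_{ij}(\overline X)|>\eta\,\gamma_l(\overline X)>0.$$
For this mode and pair,~\eqref{condition} holds in a neighbourhood of $\overline X$. Hence, along the corresponding subsequence, the microiteration is eventually always performed. Lemma~\ref{lm:step} and~\eqref{delta} give $\beta^l_{ij}(\overline X)=0$, a contradiction.
\end{proof}

\subsection{Convergence with a modified pivot condition and in the symmetric case}

Degenerate points cause no difficulty if~\eqref{condition} is replaced by
\begin{equation}\label{newcondition}
|\beta^l_{ij}(X)|\geq\eta\max_{1\leq m\leq d}\gamma_m(X).
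\end{equation}

\begin{Theorem}\label{thm:full}
For Algorithm~\ref{agm} with~\eqref{newcondition} in place of~\eqref{condition}, and for the symmetric algorithm, the gradient of the objective function tends to zero along the iterates. In particular, all accumulation points of these two algorithms are stationary.
\end{Theorem}

\begin{proof}
Let $\gamma=\max_m\gamma_m$ and $\beta=\beta^l_{ij}$ in the first case, and let $\gamma=\|\nabla f_s\|_2$ and $\beta=h'(0)$ in the second. There is a constant $C$ such that, at the starting point of any performed step,
\begin{equation}\label{ascent}
\eta^2\gamma^2\leq\beta^2\leq C\Delta,
\end{equation}
where $\Delta$ is the increase of the objective function in that step. The left inequality is the pivot condition. In the first case, the right one is Lemma~\ref{lm:step}. In the second case, compactness gives $M>0$ with $|h''|\leq M$ for all $U$, $i$, $j$ and $\phi$, so $\Delta\geq h(\beta/M)-h(0)\geq\beta^2/(2M)$.

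The objective function is bounded and does not decrease. Thus, by~\eqref{ascent}, $\gamma\to0$ along the starting points of the performed steps. Every iterate is such a starting point. Indeed, skipped steps do not move the point, and by Lemma~\ref{lm:pivot} (trivially, if $\gamma=0$) some step of the cycle satisfies the pivot condition there.
\end{proof}

\section{A counterexample}\label{sec:example}

We now show that degenerate accumulation points of Algorithm~\ref{agm} need not be stationary. Let $d=3$, $n=4$, and let the only nonzero entries of $\calA$ be
\begin{equation}\label{tensor}
a_{444}=4,\qquad a_{144}=a_{424}=a_{443}=1,\qquad a_{411}=a_{242}=a_{334}=1.
\end{equation}
The iterates will stay in the set $F$ of the points of the form
$$U_l=R(l,4,x_l)D_l,\qquad0<x_l\leq\tfrac\pi4,\qquad D_l=\diag(\pm1,\pm1,\pm1,1),\qquad l=1,2,3.$$
We write $c_l=\cos x_l$, $s_l=\sin x_l$ and $D_1D_2D_3=\diag(\sigma_1,\sigma_2,\sigma_3,1)$.

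The idea is that exactly one sign $\sigma_p$ is negative at any time, and then a rotation in mode $p$ with the pair $(p,4)$ would increase the trace substantially. However, before this pair is reached, a rotation by $\pi$ passes the negative sign to another index.

\begin{Lemma}\label{lm:family}
At every point of $F$,
\begin{equation}\label{diagonal}
\calS_{lll}=\sigma_ls_l\quad(l=1,2,3),\qquad\calS_{444}=c_1c_2c_3\Big(4-\sum_{l=1}^3\tan x_l\Big)>0.
\end{equation}
Moreover, $\beta^l_{ij}=0$ for $(i,j)\neq(l,4)$, and $\frac12|\beta^l_{l4}|\leq\gamma_l\leq|\beta^l_{l4}|$.
\end{Lemma}

\begin{proof}
The matrices $D_l$ only change the signs of the entries of $\calS$. They multiply $\calS_{lll}$ by $\sigma_l$ and preserve $\calS_{444}$. So we may take $D_l=I$. Let $z_j\in\R^4$ be the mode-$1$ fiber of $\calA\times_2U_2^T\times_3U_3^T$ with the last two indices equal to $j$. From~\eqref{tensor},
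$$z_1=e_4,\quad z_2=s_2e_2,\quad z_3=s_3e_3,\quad z_4=c_2c_3e_1+(4c_2c_3-s_2c_3-c_2s_3)e_4.$$
The entry $\calS_{ijj}$ is the inner product of $z_j$ and the $i$th column of
$$U_1=[\,c_1e_1+s_1e_4,\ \ e_2,\ \ e_3,\ \ c_1e_4-s_1e_1\,].$$
This gives~\eqref{diagonal}, and it shows that $\calS_{ijj}=0$ if $i\neq j$ and $\{i,j\}\neq\{1,4\}$. By~\eqref{beta}, $\beta^1_{ij}=0$ for $(i,j)\neq(1,4)$. The other two modes follow by symmetry, because~\eqref{tensor} and $F$ are invariant under the shift $1\to2\to3\to1$ applied to the modes and to the index values at the same time. Finally, by~\eqref{abc}, $\Lambda_l$ has two entries $\pm\frac12\beta^l_{l4}$ and zeros elsewhere, which gives the bounds on $\gamma_l$.
\end{proof}

Fix a mode $l$ and denote the two angles other than $x_l$ by $y$ and $z$. The formulas for the diagonal entries in~\eqref{diagonal} hold for all real angles. They show that, up to a term independent of $x_l$,
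\begin{equation}\label{line}
f=P\cos x_l+(\sigma_l-\cos y\cos z)\sin x_l,
\end{equation}
where $P=\cos y\cos z\,(4-\tan y-\tan z)>0$. If $\sigma_l=1$, both coefficients in~\eqref{line} are positive. Then the only maximizer modulo $2\pi$ is the angle $x_l\in(0,\frac\pi2)$ given by
\begin{equation}\label{update}
\tan x_l=\Phi(\tan y,\tan z),\qquad\Phi(u,v)=\frac{\sqrt{(1+u^2)(1+v^2)}-1}{4-u-v}.
\end{equation}
The function $\Phi$ maps $(0,1]^2$ into $(0,\frac12]$ and it is strictly increasing in each argument. Define
$$\tau_{-1}=\tau_0=1,\qquad\tau_m=\Phi(\tau_{m-1},\tau_{m-2}),\quad m\geq1.$$
Since $\tau_1=\frac12$, monotonicity of $\Phi$ and induction give
\begin{equation}\label{decreasing}
1=\tau_0>\tau_1>\tau_2>\cdots>0.
\end{equation}

\begin{Theorem}\label{thm:example}
Apply Algorithm~\ref{agm}, with any $0<\eta\leq\frac2n=\frac12$, to the tensor~\eqref{tensor}. Use the ordering
$$(1,4),\ (1,3),\ (2,4),\ (1,2),\ (3,4),\ (2,3),$$
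and the starting point
$$U_1=R(1,4,\tfrac\pi4),\qquad U_2=R(2,4,\tfrac\pi4),\qquad U_3=R(3,4,\tfrac\pi4)\diag(1,1,-1,1).$$
Then $\alpha_{ij}\neq0$ for the pivot pair in every microiteration, so all rotations are uniquely determined, and $\max_l\gamma_l(X_t)>\frac12$ for all $t\geq0$. The iterates have accumulation points, and none of them is stationary.
\end{Theorem}

\begin{proof}
We read the indices $1,2,3$ modulo $3$ and group the iterations into rounds of two. Round $m\geq1$ uses the pair $(l,4)$ and then the pair $\{l-1,l\}$, where $l\equiv m$. We prove by induction that round $m$ starts at a point of $F$ with
\begin{equation}\label{invariant}
\sigma_{l-1}=-1,\quad\sigma_l=\sigma_{l+1}=1,\quad\tan x_{l-1}=\tau_{m-1},\quad\tan x_{l+1}=\tau_{m-2}.
\end{equation}
This is true for $m=1$. Assume it for some $m$. Note that, by~\eqref{change}, a microiteration with $\beta=0$ and $\alpha>0$ does not move the point, whether it is performed or not.

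\emph{The pair $(l,4)$.} At all points of $F$ with $\sigma_l=1$ we have $\alpha_{l4}=s_l+\calS_{444}>0$. By Lemma~\ref{lm:family}, the modes other than $l$ have $\beta=0$ and do not move the point, while mode $l$ satisfies~\eqref{condition}. Since $D_lR(l,4,\phi)=R(l,4,\pm\phi)D_l$, the microiteration in mode $l$ maximizes $f$ over $x_l$ and keeps $D_l$. By~\eqref{update}, the new point lies in $F$ and has $\tan x_l=\tau_m$. At this maximizer $\beta^l_{l4}=0$, so $\gamma_l=0$ by Lemma~\ref{lm:family}.

\emph{The pair $\{l-1,l\}$.} Now $\beta=0$ in all modes, and $\alpha=s_l-s_{l-1}<0$ by~\eqref{decreasing}. As $\gamma_l=0$, mode $l$ satisfies~\eqref{condition} at this point, so the three microiterations cannot all be skipped. The first one that is performed has $\phi=\pi$. It changes two signs in one of the matrices $D_1,D_2,D_3$, which reverses $\sigma_{l-1}$ and $\sigma_l$, and it keeps $x_1,x_2,x_3$. After that, $\beta=0$ and $\alpha>0$, so the remaining microiterations do not move the point. This proves~\eqref{invariant} for $m+1$.

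Thus, every $X_t$ lies in $F$ and has $\sigma_p=-1$ for some $p$. Differentiating~\eqref{line} for the mode $p$, we get
$$2\gamma_p\geq|\beta^p_{p4}|=P\sin x_p+(1+\cos y\cos z)\cos x_p\geq\frac32\cdot\frac1{\sqrt2}>1.$$
Accumulation points exist because $O_4^3$ is compact, and by continuity each of them has $\max_l\gamma_l\geq\frac12$.
\end{proof}

We close with three comments on the example.

First, it does not depend on the details of how~\eqref{condition} is applied. Each iteration moves the point exactly once. Hence, the proof is the same if the condition is checked for all modes at the beginning of the iteration, or if all three rotations are performed as soon as one mode accepts the pair. Replacing $\calA$ by the core tensor of the starting point gives an example with the identity initialization.

Second, $\tau_m\leq\frac12\tau_{m-2}^2$, so $\tau_m\to0$. Every accumulation point has a core tensor with the diagonal $(0,0,0,4)$, in agreement with Theorem~\ref{thm:main}. The rotations by $\pi$ are repeated forever, while the increase of the trace that they bring tends to zero.

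Third, the example locates the gap in the proof of~\cite[Lemma~5.2]{BP}. Inequality~(5.11) there applies the pivot condition to the current pair, in a mode whose partial gradient is nonzero at the accumulation point. It is only known that \emph{some} pair satisfies the condition in that mode. The current pair may have been accepted by another mode, and the rotation in that mode may take the iterate far away before the right pair is reached.

\end{document}
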